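\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\bC{\mathbf{C}}
\newcommand\mD{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\qed{\hfill$\square$}

\begin{document}

\title{Question difficulty under the chain rule:\\ pseudotemperature, potentials and majorizing measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difficulty of a question was expressed by Perevalov and Grace as an entropy weighted by a pseudotemperature. The problem considered here is how much of this formula survives when their linearity and homogeneity postulates are dropped. The parameter space is taken to be compact and without isolated points. The difficulty is required to obey the chain rule, to be continuous in the probabilities and, for yes/no questions, to be 1-Lipschitz in the location of the states. It is shown that a pseudotemperature still exists, and that the worst-case error of the formula on questions with $r$ options equals, up to universal constants, the supremum of Talagrand's $\gamma_1$ functional over $r$-point subsets of the space. Every such difficulty is a weighted entropy plus the expected drop of a bounded function of the prior if and only if $\gamma_1$ of the whole space is finite. The corresponding criterion for a continuous function of the prior is also found. Under the same postulates, the formula is exact if and only if statistically independent yes/no questions have zero pseudoenergy overlap.
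\end{abstract}

\section{Introduction}\label{s:intro}

Two questions may request the same number of bits and still be very unequal tasks for the expert who has to answer them. Perevalov and Grace \cite{PG1,PG2} described this effect by a {\it difficulty functional}. A question is a partition $\bC=\{C_1,\dots,C_r\}$ of a parameter space $\Omega$ that carries a prior $P$. From six postulates they arrived at the difficulty
\begin{equation}\label{eq:Gu}
G_u(\bC,P)=\sum_{j=1}^r\Big(\int_{C_j}u\,dP\Big)\log\frac1{P(C_j)} .
\end{equation}
The function $u$, the {\it pseudotemperature}, tells where the knowledge of the information source is weak. The difficulty, or {\it pseudoenergy}, relates to it as heat relates to temperature.

The six postulates are not equally compelling. Two of them concern subsets on which the source's knowledge is exactly homogeneous. Another is a linearity assumption that, as \cite{PG1} cautions, real sources may violate. There is also a weaker property, which \cite{PG1} derives and suggests may be closer to experience. This is the chain rule: asking a question in stages does not change its total expected difficulty. It is natural to ask how wrong formula (\ref{eq:Gu}) can be for a source of which one knows only that it obeys the chain rule and that its knowledge varies continuously over $\Omega$.

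The obstacle is accumulation of errors. A detailed question resolves $\Omega$ at many scales, and each scale may contribute a discrepancy of its own. We determine the total, up to universal constants, for every compact $\Omega$ without isolated points. Continuity is understood as continuity in the probabilities together with a Lipschitz condition on yes/no questions, relative to any continuous pseudometric. The answer is given by the majorizing measure functional
\begin{equation}\label{eq:gamma}
\gamma(T)=\inf_m\ \sup_{x\in T}\int_0^\infty\log\frac1{m(B(x,t))}\,dt ,\qquad T\subseteq\Omega,
\end{equation}
where $m$ ranges over probability measures on $\Omega$ and $B(x,t)$ is the open ball of the pseudometric. Up to universal constants, this is Talagrand's $\gamma_1$ \cite{T01}.

On questions with $r$ options, the worst-case error of (\ref{eq:Gu}) is of the order of the largest value of $\gamma$ on $r$ points (Theorem~\ref{th:error}). This leads to an analogue of the first law of thermodynamics. Exactly when $\gamma(\Omega)<\infty$, every difficulty of the class considered is the ``heat'' (\ref{eq:Gu}) plus the expected drop of a bounded function of state (Theorem~\ref{th:law}). The second term can be measured by asking pairs of independent questions, which gives a new characterization of (\ref{eq:Gu}) itself (Theorem~\ref{th:overlap}).

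\subsection{Related work}

The closest earlier result is Theorem 1 of \cite{PG1}, whose formula is related to the weighted entropy of Belis and Guiasu \cite{BG}. If difficulty depends only on the probabilities of the options, the chain rule and continuity force a multiple of Shannon entropy. This is Faddeev's theorem \cite{F,L}, which we use, and it corresponds to the zero pseudometric. Baudot and Bennequin \cite{BB} read the chain rule as a cocycle equation. The inset entropies of Acz\'el and Dar\'oczy \cite{AD,Eb} may depend on the events as well as on their probabilities. Unlike (\ref{eq:Gu}), they do not depend on the distribution inside an event.

It is also known that additivity over stages leads to expected drops of a potential, that is, to Jensen gaps. See Frankel and Kamenica \cite{FK} and Bloedel and Zhong \cite{BZ} for finitely many states, and Hu and Wang \cite{HW} for functionals of real random variables. Identity (\ref{eq:pot}) below is an elementary statement of this kind. Our concern is the size of the potential once the weighted entropy has been removed. That small defects of additivity can accumulate to an error of entropy type goes back to Kalton \cite{K} and Ribe \cite{R}.

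Majorizing measures were developed by Fernique \cite{Fe} and Talagrand \cite{T87} to decide when a Gaussian process is bounded or continuous. Information-theoretic treatments of that theory appear in \cite{CR,Liu,Z}. Our upper bound is a chaining argument in this tradition. Lemma~\ref{l:tree} is a variant of the known description of such functionals by trees \cite{T87,GZ,BDOS}. Its proof combines the greedy scheme of \cite{T92} with the observation of \cite{GZ} that optimal tree values satisfy a growth condition. The extremal sources are built from the phylogenetic entropy of Allen, Kon and Bar-Yam \cite{AKB}, and they resemble the neighborhood-based costs of H\'ebert and Woodford \cite{HeW}. To our knowledge, the connection between these objects and the axiomatics of entropy is new, as are the three theorems.

\subsection{Outline}

Section~\ref{s:prelim} fixes notation and records some facts about $\gamma$. In Section~\ref{s:diff}, the postulates are stated and the error of formula (\ref{eq:Gu}) is determined. Section~\ref{s:law} treats bounded and continuous potentials, and Section~\ref{s:rel} treats overlaps between questions. Examples are given in Section~\ref{s:ex}, and Section~\ref{s:concl} concludes.

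\section{Preliminaries}\label{s:prelim}

Throughout, $\Omega$ is a compact metrizable space without isolated points and $d$ is a continuous pseudometric on it. Balls and diameters $\Delta(T)$ refer to $d$. Every ball is open, hence infinite. Finitely many kinds of fruit, for instance, can be described by attaching to each fruit a size in $[0,1]$ that $d$ ignores. Logarithms are binary, $H$ is Shannon entropy, and $\eta(p)=p\log(1/p)$ with $\eta(0)=0$.

\subsection{Questions}

A {\it prior} is a Borel probability measure on $\Omega$, and $P_C$ denotes $P$ conditioned on $C$. A {\it question} is a partition of $\Omega$ into finitely many Borel sets, its {\it options}. A {\it difficulty functional} assigns a real number $G(\bC,P)$ to every question and prior. Terms of probability zero are omitted from all sums.

It is convenient to use random variables. A {\it state} $X$ takes values in $\Omega$, and a {\it label} $A$ takes finitely many values, with probabilities $p(a)$. The pair is {\it sharp} if $A$ is almost surely a Borel function of $X$. A sharp pair describes a question and a prior, and we write $G[A;X]$ for the corresponding difficulty. A bar, as in $G[A';X|A]$, means that the quantity is computed conditionally on $A=a$ and then averaged over $a$.

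For comparison only, we recall that \cite{PG1} also assigns difficulties to families $\bC$ of disjoint sets whose union $\hat C$ is smaller than $\Omega$. Besides certainty (Q1) and continuity (Q2), its postulates are as follows. Q3 states that $G(\bC,P)=G(\hat C,P)+G(\bC,P_{\hat C})$. The linearity postulate Q4 makes the difficulty of a family the $P$-average of those of its members. Q5 and Q6 concern {\it homogeneous} sets $D$, inside which difficulty depends on probabilities only. Q5 is the identity of Q3 with $\hat C$ replaced by such a $D\supset\hat C$, and Q6 makes rarer subsets of $D$ harder.

\subsection{Majorizing measures}

The functional (\ref{eq:gamma}) is monotone in $T$. Put
$$\Gamma_r=\sup\{\gamma(S):\ S\subseteq\Omega,\ 1\le|S|\le r\}.$$
If $S$ contains $n$ points at mutual distances at least $\eps$, one of the disjoint balls of radius $\eps/2$ around them has $m$-measure at most $1/n$. Hence
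\begin{equation}\label{eq:sud}
\eps\log n\le2\gamma(S),\qquad\text{and in particular}\qquad\Delta(S)\le2\gamma(S).
\end{equation}
Averaging $n$ measures shows that
\begin{equation}\label{eq:union}
\gamma(T_1\cup\dots\cup T_n)\le\max_i\gamma(T_i)+\Delta(\Omega)\log n .
\end{equation}
We also need the standard fact that
\begin{equation}\label{eq:fin}
\gamma(T)=\sup\{\gamma(S):\ S\subseteq T\text{ finite}\}.
\end{equation}
To see it, let $\Gamma<\infty$ be the supremum. Take increasing finite sets $S_n$ with union dense in $T$, measures within $1/n$ of optimal for them, and a weak limit point $m$ of these measures. The portmanteau theorem and Fatou's lemma give $\int_0^\infty\log(1/m(\bar B(x,t)))\,dt\le\Gamma$ for $x\in\bigcup S_n$, where $\bar B$ is the closed ball. Since $B(y,t+\eps)\supseteq\bar B(x,t)$ when $d(x,y)<\eps$, letting $\eps\to0$ gives $\gamma(T)\le\Gamma$.

Finally, let $S$ be finite, let $f:S\to\mathbb R$ be a {\it score}, and let $\eps>0$. Repeatedly choose an unassigned point of highest score, and assign to it all unassigned points at distance less than $\eps$. The resulting {\it greedy map} $\pi:S\to S$ at scale $\eps$ satisfies
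\begin{equation}\label{eq:greedy}
d(x,\pi x)<\eps,\qquad f(\pi x)\ge f(x),\qquad d(c,c')\ge\eps\ \text{ for distinct }c,c'\in\pi(S).
\end{equation}

\section{Question difficulty}\label{s:diff}

The first postulate is the chain rule, called Q3$'$ in \cite{PG1}.

\medskip\noindent{\bf Postulate S1} ({\it Sequentiality}). If $\tilde\bC$ refines $\bC=\{C_1,\dots,C_r\}$, then
$$G(\tilde\bC,P)=G(\bC,P)+\sum_jP(C_j)\,G(\tilde\bC,P_{C_j}).$$

Taking $\tilde\bC=\bC$ shows that a question with an option of probability one has zero difficulty. It follows that splitting null sets off the options does not change the difficulty. So $G[A;X]$ is well defined for sharp pairs, and S1 reads
\begin{equation}\label{eq:chain}
G[(A,A');X]=G[A;X]+G[A';X|A].
\end{equation}
The other two postulates specify what is meant by continuity.

\medskip\noindent{\bf Postulate S2} ({\it Continuity in probabilities}). For every question $\bC$ and finite set $S$, the function $G(\bC,\cdot)$ is continuous on the priors supported by $S$.

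\medskip\noindent{\bf Postulate S3} ({\it Continuity in location}). If a two-valued label $A$ is sharp for both $X$ and $Y$, and $d(X,Y)\le\delta$ almost surely, then $|G[A;X]-G[A;Y]|\le\delta$.

\medskip
Suppose the question is {\it ``Is this fruit ripe?''} and every fruit in the basket is exchanged for a similar one with the same correct answer. Postulate S3 says that the difficulty changes little. Since $d$ is at our disposal, the Lipschitz form costs little generality. If the difficulties of yes/no questions are bounded, and uniformly continuous in this sense for a metric $d_0$ on $\Omega$, then S3 holds for $d=\phi\circ d_0$, where $\phi$ is a concave modulus of continuity.

\medskip\noindent{\bf Definition:} A difficulty functional is {\it admissible} if it satisfies Postulates S1 through S3.

\medskip
For any pair, sharp or not, put $G_u[A;X]=\E[u(X)\log(1/p(A))]$. This agrees with (\ref{eq:Gu}) and satisfies (\ref{eq:chain}). If $u$ is 1-Lipschitz, moving the state by at most $\delta$ changes $G_u$ by at most $\delta H(A)$, and $G_u$ is admissible. We first show that every admissible functional extends to pairs that are not sharp.

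\begin{lemma}\label{l:ext}
An admissible $G$ extends to all pairs $(A,X)$, as a function of their joint law, so that (\ref{eq:chain}) and S3 hold without sharpness and
\begin{equation}\label{eq:move}
|G[A;X]-G[A;Y]|\le\delta\,(H(A)+1)\qquad\text{whenever }d(X,Y)\le\delta .
\end{equation}
On fixed finite sets of states and labels, the extension is continuous in the joint law.
\end{lemma}

\noindent{\bf Proof:} First let both pairs be sharp. Encode $A$ by a binary prefix code of expected length at most $H(A)+1$. For a proper prefix $w$ of a codeword, let $E_w$ be the event that the codeword of $A$ begins with $w$, and let $b_w$ be the next bit. By (\ref{eq:chain}), $G[A;X]$ is the sum over $w$ of $\Pr(E_w)$ times the difficulty of $b_w$ conditioned on $E_w$. The same holds for $Y$. Applying S3 to each term gives (\ref{eq:move}), because $\sum_w\Pr(E_w)$ is the expected length.

For a general pair, divide $\Omega$ into finitely many Borel cells, each inside a ball of radius $\eps/2$. For every cell and every value of the label, choose a point in that ball, all the chosen points being distinct. Replacing $X$ by the point chosen for its cell and for $A$ gives a {\it sharp approximation} $X_\eps$, with $d(X,X_\eps)\le\eps$. By the sharp case, $G[A;X_\eps]$ converges as $\eps\to0$. The limit is independent of the approximations and equals $G[A;X]$ if the pair was sharp. We take it as the definition. Relations (\ref{eq:chain}), (\ref{eq:move}) and S3 pass to the limit. For a fixed set of labels the convergence is uniform in the joint law, so continuity follows from S2. \qed

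\medskip
One can now ask a question ``at a single point'', and this reveals the pseudotemperature.

\begin{lemma}\label{l:u}
For an admissible $G$ there is a 1-Lipschitz function $u$ such that $G[A;x]=u(x)H(A)$ for every label $A$ and every constant state $x$. If $G\ge0$, then $u\ge0$.
\end{lemma}

\noindent{\bf Proof:} Faddeev's theorem, in the form of \cite[Theorem 2.5.1]{L}, says that a sequence of continuous real functions on the probability simplices that satisfies the chain rule is a constant multiple of $H$. By Lemma~\ref{l:ext}, it applies to $G[\,\cdot\,;x]$. For a fair coin $A$ we have $u(x)=G[A;x]$. The Lipschitz bound then follows from S3, and the sign from the construction of the extension. \qed

\medskip
We call $u$ the {\it pseudotemperature} of $G$ and study the remainder $R=G-G_u$. It satisfies the chain rule, vanishes on constant states, and obeys
\begin{equation}\label{eq:moveR}
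|R[A;X]-R[A;Y]|\le\delta\,(2H(A)+1)\qquad\text{whenever }d(X,Y)\le\delta .
\end{equation}
A state $X$ with finitely many values can serve as its own label. We put $\Phi(X)=R[X;X]$, and also write $\Phi(P)$ if $X$ has law $P$. Since $R[A;X|X]=0$, expanding $R[(A,X);X]$ in the two possible orders gives
\begin{equation}\label{eq:pot}
R[(A,X);X]=\Phi(X),\qquad R[A;X]=\Phi(X)-\Phi(X|A).
\end{equation}

\begin{lemma}\label{l:upper}
If $G$ is admissible and $X$ takes values in a finite set $S$, then $|\Phi(X)|\le54\,\gamma(S)$.
\end{lemma}

\noindent{\bf Proof:} Let $\Delta=\Delta(S)$. If $\Delta=0$, then $\Phi(X)=0$ by (\ref{eq:moveR}). Otherwise fix a probability measure $m$ for which the supremum in (\ref{eq:gamma}) over $S$ is finite, and consider the nonincreasing function $h(t)=\E\log(1/m(B(X,t)))$. Put $t_k=2^{-k-1}\Delta$. Let $X_0$ be a constant in $S$. For $k\ge1$, let $X_k$ be the image of $X$ under the greedy map at scale $2t_k$ with score $m(B(\cdot,t_k))$.

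The balls of radius $t_k$ around the values of $X_k$ are disjoint. So Gibbs' inequality and (\ref{eq:greedy}) give
$$H(X_k)\le\E\log\frac1{m(B(X_k,t_k))}\le h(t_k).$$
The label $A_k=(X_{k-1},X_k)$ therefore has entropy at most $2h(t_k)$. Also $d(X_{k-1},X_k)\le6t_k$. By (\ref{eq:pot}) and (\ref{eq:moveR}),
$$|\Phi(X_k)-\Phi(X_{k-1})|=|R[A_k;X_k]-R[A_k;X_{k-1}]|\le6t_k\,(4h(t_k)+1).$$
For large $k$ we have $d(X,X_k)=0$, and the same argument gives $\Phi(X_k)=\Phi(X)$. Since $\Phi(X_0)=0$ and $t_kh(t_k)\le2\int_{t_{k+1}}^{t_k}h$, summation yields $|\Phi(X)|\le48\int_0^\infty h+3\Delta$. It remains to optimize over $m$ and use (\ref{eq:sud}). \qed

\medskip
To see that this bound is attained, think of a source that sorts fruit into families, genera and species. The boundaries between these classes have to be blurred so that S3 holds however deep the classification is.

\medskip\noindent{\bf Definition:} A {\it taxonomy} is a finite rooted forest, possibly empty, whose nodes $v$ carry centers $c_v\in\Omega$ and radii $\rho_v>0$ subject to two conditions.
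\begin{enumerate}
\item[(i)] The {\it outer balls} $B(c_v,2\rho_v)$ of two distinct nodes are disjoint unless one node is an ancestor of the other.
\item[(ii)] If $w$ is a child of $v$, then $d(c_v,c_w)+2\rho_w\le\rho_v$.
\end{enumerate}
With a taxonomy we associate
$$W(P)=\sum_v\int_{\rho_v}^{2\rho_v}\eta\big(P(B(c_v,\tau))\big)\,d\tau,\qquad L[A;X]=\tfrac12\big(W(X)-W(X|A)\big).$$

\begin{lemma}\label{l:tax}
For every taxonomy, $0\le L[A;X]\le H(A)\max_v\rho_v$, and
$$|L[A;X]-L[A;Y]|\le\delta H(A)\qquad\text{whenever }d(X,Y)\le\delta .$$
The functional $L$ is admissible, with $u=0$ and $\Phi=W/2$.
\end{lemma}

\noindent{\bf Proof:} Concavity of $\eta$ gives $L\ge0$. Let $h_v$ be the sum of the radii of the proper ancestors of $v$, and put $f_v(x)=h_v+2\rho_v-d(x,c_v)$. These functions are 1-Lipschitz. By (ii), $f_w\le f_v$ if $w$ is a child of $v$. For $t\ge0$ define
$$\mD_t=\big\{\{f_v>t\}:\ h_v\le t<h_v+\rho_v\big\}.$$
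As $t$ runs through the interval belonging to $v$, the set $\{f_v>t\}$ runs through the balls $B(c_v,\tau)$ with $\rho_v<\tau\le2\rho_v$. The members of $\mD_t$ are disjoint by (i). Radii at least halve along a branch, so $\mD_t$ is empty for $t\ge2\max_v\rho_v$. Expanding the logarithms in the definition of $L$ gives
$$2L[A;X]=\int_0^\infty\big(g_X(t)-k_X(t)\big)\,dt,$$
where
$$g_X(t)=\sum_{D\in\mD_t}\sum_a\Pr(X\in D,A=a)\log\frac1{p(a)},\qquad k_X(t)=\sum_{D\in\mD_t}\Pr(X\in D)\,H(A\,|\,X\in D).$$
Both functions take values in $[0,H(A)]$, which proves the upper bound on $L$.

Now let $d(X,Y)\le\delta$ and $D=\{f_w>t+\delta\}\in\mD_{t+\delta}$. Some node $v$, equal to $w$ or an ancestor of it, has $h_v\le t<h_v+\rho_v$. On the event $X\in D$ we have $f_v(Y)\ge f_w(X)-\delta>t$. Thus each of the disjoint events $\{X\in D\}$, $D\in\mD_{t+\delta}$, lies inside one of the disjoint events $\{Y\in D'\}$, $D'\in\mD_t$. All terms are nonnegative and conditioning reduces entropy on average, so
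$$g_X(t+\delta)\le g_Y(t),\qquad k_X(t+\delta)\le k_Y(t).$$
Hence $\int g_X\le\delta H(A)+\int g_Y$, and likewise for $k$. Exchanging $X$ and $Y$ completes the proof of the displayed estimate.

This estimate implies S3 and shows that $L$ is its own extension in the sense of Lemma~\ref{l:ext}. Postulate S1 holds by telescoping, and S2 by continuity of $\eta$. Finally, $W$ vanishes on point masses, so $u=0$ and $\Phi=W/2$. \qed

\begin{lemma}\label{l:tree}
For every nonempty finite $S$ there are a prior $P$ on $S$ and a taxonomy, with centers in $S$ and radii at most $\Delta(S)$, such that $W(P)\ge\gamma(S)/54$.
\end{lemma}

\noindent{\bf Proof:} We may assume $\Delta=\Delta(S)>0$. Let $V$ be the supremum of $W(P)$ over priors on $S$ and taxonomies with centers in $S$. It is finite by Lemmas~\ref{l:upper} and~\ref{l:tax}. Two equiprobable roots of radius $\Delta/4$ at distance $\Delta$ show that $V\ge\Delta/4$.

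For $x\in S$, let $V(x,t)\in[0,V]$ be the same supremum, restricted to priors on $S\cap B(x,t)$ and to taxonomies whose roots satisfy $d(c_v,x)+2\rho_v\le t$. Then
\begin{equation}\label{eq:mono}
V(x,t)\le V(y,t')\qquad\text{if }d(x,y)+t\le t'.
\end{equation}
Suppose that $a,c_1,\dots,c_n\in S$, that the $c_i$ are at mutual distances at least $4\rho$, and that $d(c_i,a)+2\rho\le t$. For each $i$, take a taxonomy and a prior $P_i$ allowed in $V(c_i,\rho)$, with value $W_i(P_i)$. Attach this taxonomy below a new root with center $c_i$ and radius $\rho$. The union, with any prior $P=\sum p_iP_i$, is allowed in $V(a,t)$. The new roots contribute $\rho H(p)$, and $\eta(p_iq)\ge p_i\eta(q)$, so
$$W(P)\ge\rho H(p)+\sum_ip_iW_i(P_i).$$
Choosing $p_i$ proportional to $2^{W_i(P_i)/\rho}$ and taking suprema, we obtain
\begin{equation}\label{eq:kraft}
\sum_i2^{(V(c_i,\rho)-V(a,t))/\rho}\le1 .
\end{equation}

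Put $\eps_k=4^{-k}\Delta$ for $k\ge-1$. Let $\pi_0:S\to S$ be constant. For $k\ge1$, let $\pi_k$ be the greedy map at scale $\eps_k$ with score $V(\cdot,\eps_{k+1})$. For $a\in\pi_{k-1}(S)$ and $c\in\pi_k(S)$, set
$$q_k(c|a)=2^{(V(c,\eps_{k+1})-V(a,2\eps_{k-1}))/\eps_{k+1}}\quad\text{if }d(a,c)\le\eps_{k-1}+\eps_k,$$
and $q_k(c|a)=0$ otherwise. By (\ref{eq:kraft}), $\sum_cq_k(c|a)\le1$. For $x\in S$, let $\ell_k(x)=-\log q_k(\pi_kx|\pi_{k-1}x)$. By (\ref{eq:greedy}) and (\ref{eq:mono}),
$$0\le\eps_{k+1}\ell_k(x)\le V(x,\eps_{k-2})-V(x,\eps_{k+1}).$$
The right-hand side telescopes, so $\sum_{k\ge1}\eps_{k+1}\ell_k(x)\le3V$.

Let $m_k$ be the subprobability measure obtained by applying the kernels $q_1,\dots,q_k$ to the unit mass at $\pi_0(S)$. It gives $\pi_kx$ mass at least $2^{-\ell_1(x)-\dots-\ell_k(x)}$. Choose a probability measure $m\ge\sum_{k\ge1}2^{-k}m_k$ on $S$. For $\eps_k<t\le\eps_{k-1}$ the ball $B(x,t)$ contains $\pi_kx$, and for $t>\eps_0$ it contains $S$. Therefore
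\begin{align*}
\int_0^\infty\log\frac1{m(B(x,t))}\,dt&\le\sum_{k\ge1}(\eps_{k-1}-\eps_k)\sum_{j=1}^k(1+\ell_j(x))\\
&=\sum_{j\ge1}\eps_{j-1}(1+\ell_j(x))\le\tfrac43\Delta+48V\le\tfrac{160}3V .
\end{align*}
Thus $V>\gamma(S)/54$, and some taxonomy and prior reach the stated value. Nodes of radius greater than $\Delta$ contribute nothing and can be deleted. \qed

\medskip
For a Borel function $\tilde u$, let $e_r(G,\tilde u)$ be the supremum of $|G-G_{\tilde u}|$ over questions with at most $r$ options and priors for which $\tilde u$ is integrable. The accuracy of formula (\ref{eq:Gu}) is described by the following theorem.

\begin{theorem}\label{th:error}
Let $\Omega$ and $d$ be as in Section~\ref{s:prelim}, and let $r\ge2$ be an integer.
\begin{enumerate}
\item[(a)] If $G$ is admissible with pseudotemperature $u$, then $|G(\bC,P)-G_u(\bC,P)|\le114\,\Gamma_r$ whenever the entropy of $\bC$ under $P$ is at most $\log r$.
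\item[(b)] For such $G$ and every Borel function $\tilde u$, $e_r(G,u)\le2e_r(G,\tilde u)$.
\item[(c)] With the supremum taken over all admissible $G$, or over the nonnegative ones only,
$$\frac1{216}\,\Gamma_r\ \le\ \sup_G\ \inf_{\tilde u}\ e_r(G,\tilde u)\ \le\ 114\,\Gamma_r .$$
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} (a) Choose $r$ points successively, each as far as possible from the preceding ones. Let $S$ be their set and $\eps=\max_xd(x,S)$. The points are at mutual distances at least $\eps$, so $\eps\log r\le2\Gamma_r$ by (\ref{eq:sud}). Let $H(A)\le\log r$, and let $Y$ be the first point of $S$ nearest to $X$. By (\ref{eq:moveR}), (\ref{eq:pot}) and Lemma~\ref{l:upper},
$$|R[A;X]|\le3\eps\log r+|\Phi(Y)|+|\Phi(Y|A)|\le(6+54+54)\,\Gamma_r .$$

(b) Let $e=e_r(G,\tilde u)$ be finite and let $\theta>0$. We claim that the set $N=\{|u-\tilde u|>(e+\theta)/\log r\}$ is finite. Otherwise, points of $N$ at which $u-\tilde u$ has the same sign accumulate at some $x$. Let $X$ be uniform on $r$ of them within distance $\delta$ of $x$. Then $|G_u[X;X]-G_{\tilde u}[X;X]|>e+\theta$, while $|R[X;X]|\le\delta(2\log r+1)$. For small $\delta$ this contradicts the definition of $e$.

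Consequently, any pair with at most $r$ labels has sharp approximations that avoid $N$. For these,
$$|R|\le|G-G_{\tilde u}|+|G_{\tilde u}-G_u|\le2e+\theta .$$
Pass to the limit and let $\theta\to0$.

(c) The upper bound follows from (a). Given $S$ with $|S|\le r$, take the taxonomy and prior of Lemma~\ref{l:tree}, and a question each of whose options contains one point of $S$. The functional $L$ has zero pseudotemperature and gives this question the difficulty $W(P)/2\ge\gamma(S)/108$. Now apply (b). \qed

\medskip
The error is always of lower order than the largest possible entropy $\log r$. Indeed, the uniform measure gives $\gamma(S)\le\Delta(S)\log|S|$. Covering $\Omega$ by sets of small diameter and using (\ref{eq:union}) then yields $\Gamma_r=o(\log r)$.

Restoring linearity would not improve the order of the error. Let $b(q,p)=q\log(q/p)-(q-p)/\ln2$, which is nonnegative. Give a single set $C$ the difficulty
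$$\frac12\sum_v\int_{\rho_v}^{2\rho_v}b\big(P_C(B(c_v,\tau)),P(B(c_v,\tau))\big)\,d\tau,$$
and extend to families by averaging, so that Q4 holds. On partitions of $\Omega$ this gives $L$. Postulate Q3 follows from the identity $\sum_j\lambda_jb(q_j,p)=b(\bar q,p)+\sum_j\lambda_jb(q_j,\bar q)$ for a convex combination $\bar q=\sum_j\lambda_jq_j$.

\section{Pseudoenergy balance}\label{s:law}

By (\ref{eq:pot}), the remainder is the expected drop of a function of state as long as the prior has finite support. We now ask when this is true for all priors, with a well-behaved function.

\medskip\noindent{\bf Definition:} A {\it potential} of an admissible $G$ with pseudotemperature $u$ is a real function $\Phi$ on all priors, vanishing on point masses, such that
\begin{equation}\label{eq:law}
G(\bC,P)=G_u(\bC,P)+\Phi(P)-\sum_jP(C_j)\Phi(P_{C_j})\qquad\text{for all }\bC\text{ and }P.
\end{equation}

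On finitely supported priors, a potential must coincide with the function $\Phi$ of Section~\ref{s:diff}. For $x\in\Omega$, put $\gamma_x=\lim_{\eps\to0}\gamma(B(x,\eps))\in[0,\infty]$. By compactness and (\ref{eq:union}), $\gamma(\Omega)$ is finite if and only if every $\gamma_x$ is finite.

\begin{theorem}\label{th:law}
Let $\Omega$ and $d$ be as in Section~\ref{s:prelim}.
\begin{enumerate}
\item[(a)] Every admissible functional has a bounded potential if and only if $\gamma(\Omega)<\infty$. In that case one can take $|\Phi|\le54\,\gamma(\Omega)$. Otherwise there is a nonnegative admissible $G$ such that $G-G_{\tilde u}$ is unbounded for every Borel function $\tilde u$.
\item[(b)] Every admissible functional has a weakly continuous potential if and only if $\gamma_x=0$ for all $x\in\Omega$. Otherwise there is a nonnegative admissible functional without one.
\end{enumerate}
\end{theorem}

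\noindent{\bf Proof:} {\it Sufficiency in (a).} Choose Borel maps $\sigma_n:\Omega\to\Omega$ with finite range and $d(x,\sigma_nx)\le1/n$. By Lemma~\ref{l:upper}, $|\Phi(\sigma_nX)|\le54\gamma(\Omega)$. Define $\Phi(X)$ as the limit of this sequence along a fixed free ultrafilter. By (\ref{eq:moveR}), $R[A;\sigma_nX]\to R[A;X]$. Hence $R[A;X]=\Phi(X)-\Phi(X|A)$ for all pairs, sharp or not.

{\it Sufficiency in (b).} Here $\gamma(\Omega)<\infty$, so the potential just constructed is available. Fix $\theta>0$. Cover $\Omega$ by balls $B(x_i,\eps_i)$, $i\le M$, with $\gamma(B(x_i,2\eps_i))\le\theta$. Take a continuous partition of unity $(\chi_i)$ subordinate to this cover, and let $\Pr(A=i|X)=\chi_i(X)$. Given $A=i$, the state $\sigma_nX$ lies in $B(x_i,2\eps_i)$ for large $n$. So Lemma~\ref{l:upper} gives $|\Phi(X|A)|\le54\theta$.

Take a second finite continuous partition of unity $(\chi'_j)$, subordinate to balls $B(y_j,\delta)$. Given $X$ and $A$, let $Y=y_j$ with probability $\chi'_j(X)$. Then
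$$|\Phi(X)-R[A;Y]|\le54\theta+\delta(2\log M+1).$$
The joint law of $(A,Y)$ is given by the integrals $\int\chi_i\chi_j'\,dP$. By Lemma~\ref{l:ext}, $R[A;Y]$ is therefore a weakly continuous function of $P$. Choosing first $\theta$ and then $\delta$ small shows that $\Phi$ is a uniform limit of such functions.

{\it Necessity.} Let $\gamma_x>0$ and choose numbers $0<\beta_n<\gamma_x$. We build taxonomies in disjoint shells around $x$. Given $\eps_n>0$, use (\ref{eq:fin}) and Lemma~\ref{l:tree} to find a finitely supported prior $P_n$ on $B(x,\eps_n)$ and a taxonomy with $W(P_n)\ge\beta_n/54$. Its centers lie in that ball and its radii are at most $2\eps_n$.

Delete the nodes whose outer balls contain $x$. By (i) and (ii), they form an initial segment of one branch, and their radii sum to at most $4\eps_n$. As $\eta\le1$, this lowers $W(P_n)$ by at most $4\eps_n$. Next decrease all remaining radii by the same $\kappa_n\in(0,\eps_n)$, so small that they stay positive and $W(P_n)$ drops by at most $\eps_n$. Conditions (i) and (ii) are preserved. The outer balls now lie in $B(x,5\eps_n)\setminus B(x,2\kappa_n)$. Denote the resulting functionals by $W_n$ and $L_n$, and continue with $\eps_{n+1}=\kappa_n/5$.

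Any finite union of these taxonomies is a taxonomy. By Lemma~\ref{l:tax}, the partial sums of $G=\sum_nL_n$ are admissible, and the tail starting at $n$ is at most $2\eps_nH(A)$. So $G$ is nonnegative and admissible, with $u=0$ and
$$\Phi(P_n)\ge\tfrac12W_n(P_n)\ge\beta_n/108-3\eps_n .$$
If $\gamma(\Omega)=\infty$, take $x$ with $\gamma_x=\infty$ and let $\beta_n\to\infty$. Then $G-G_u$ is unbounded, and by Theorem~\ref{th:error}(b) so is every $G-G_{\tilde u}$.

If only $\gamma_x>0$, take $\beta_n=\beta$ constant. A subsequence of $P_n$ converges weakly to a prior $P$ on $Z=\{y:d(x,y)=0\}$. A weakly continuous potential would satisfy $\Phi(P)\ge\beta/108$. But by Lemma~\ref{l:upper} it vanishes on the finitely supported priors on $Z$, and these approximate $P$. \qed

\section{Relationships between different questions}\label{s:rel}

The {\it pseudoenergy overlap} of two questions is defined in \cite{PG1} as
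$$J=G(\bC',P)+G(\bC'',P)-G(\bC'\cap\bC'',P),$$
where $\bC'\cap\bC''$ is their common refinement. It is the amount by which a perfect answer to one question lowers the expected difficulty of the other. For $G_u$ it vanishes whenever the questions are independent under $P$. It turns out that overlaps of independent questions detect every departure from (\ref{eq:Gu}).

\begin{theorem}\label{th:overlap}
Let $G$ be admissible with pseudotemperature $u$. Let $e^*=\sup|G-G_u|$, and let $J^*$ be the supremum of $|J|$ over all priors and pairs of independent questions. Then
$$\tfrac12e^*\le J^*\le2e^* .$$
Moreover, $G=G_u$ if and only if $J=0$ for every prior and every pair of independent yes/no questions.
\end{theorem}

\noindent{\bf Proof:} For independent labels $G_u$ contributes nothing to $J$, so
$$J=R[A';X]+R[A'';X]-R[(A',A'');X]=R[A'';X]-R[A'';X|A'].$$
This gives $J^*\le2e^*$.

Conversely, let $P_0,\dots,P_{n-1}$ be finitely supported priors with average $P$. Let $A'$ and $A''$ be independent and uniform modulo $n$, and draw $X$ from $P_{A'+A''}$. Each label alone is independent of $X$. Hence $R[A';X]=R[A'';X]=0$ by (\ref{eq:pot}), and
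\begin{equation}\label{eq:pad}
J=\frac1n\sum_i\Phi(P_i)-\Phi(P).
\end{equation}
Sharp approximations for $(A',A'')$ leave the law of the labels unchanged. So (\ref{eq:pad}) is a limit of overlaps of independent questions with $n$ options each.

Taking point masses for the $P_i$ gives $|\Phi(P)|\le J^*$ for priors with rational weights, and by S2 for all finitely supported priors. Then $e^*\le2J^*$ by (\ref{eq:pot}) and (\ref{eq:moveR}).

If independent yes/no questions have zero overlap, (\ref{eq:pad}) with $n=2$ shows that $\Phi$ preserves midpoints. On each finite simplex it is continuous and vanishes at the vertices, so it is zero. Thus $R=0$. The converse was noted above. \qed

\medskip
The functionals (\ref{eq:Gu}) with 1-Lipschitz $u$ are therefore exactly the admissible functionals that are additive on independent yes/no questions. This characterization uses neither incomplete questions nor homogeneous subsets.

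\section{Examples}\label{s:ex}

We begin with two kinds of fruit. Let $\Omega=\{\text{apple},\text{pear}\}\times[0,1]$, the second coordinate being size. Let $d=3$ between different kinds and $d=0$ within a kind. Put $u=1$ on apples and $u=2$ on pears, and let $\alpha(P)$ be the probability of an apple. Define $G$ by (\ref{eq:law}) with $\Phi=\alpha(1-\alpha)$. The difficulty depends only on the joint law of kind and label, and for yes/no questions it lies in $[0,9/4]$. So $G$ is admissible.

Under the uniform prior, the questions {\it ``Is the fruit large?''} and {\it ``Is it either a large apple or a small pear?''} are independent, if large means of size above $1/2$. Each has difficulty $3/2$, and together they have difficulty $13/4$. Hence $J=-1/4$, and no choice of pseudotemperature in (\ref{eq:Gu}) describes this source.

This example also shows that a potential is not excluded by Q1 through Q6 as stated, with homogeneity understood to hold for every prior. Give a single set $C$ the difficulty
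$$\Big(\int u\,dP_C\Big)\log\frac1{P(C)}+\big(\alpha(P_C)-\alpha(P)\big)^2,$$
and average over families as Q4 prescribes. Certainty and continuity in the probabilities are clear, and Q3 follows from the decomposition of variance. The homogeneous sets are those containing only one kind of fruit. Inside such a set $D$, the squared term does not depend on $C$ and vanishes under $P_D$, which gives Q5 and Q6. This term is the constant $v(D)$ in the proof of Theorem~1 of \cite{PG1}. It is eliminated there by setting $P(C)=1$, a step that assumes it to be independent of the prior.

For a continuous family of kinds, take $\Omega=[0,1]^s$ and $d(x,y)=\phi(\|x-y\|_\infty)$. Here $\phi$ is continuous, concave and strictly increasing, with $\phi(0)=0$. Put $\Sigma_n=\sum_{k=0}^{n-1}\phi(2^{-k})$. For $r=2^{sn}$,
\begin{equation}\label{eq:cube}
\tfrac14s\,\Sigma_n\le\Gamma_r\le2s\,\Sigma_n .
\end{equation}
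For the upper bound, let $m$ be the average of Lebesgue measure and the uniform measure on $S$. The integrand in (\ref{eq:gamma}) is at most $1+sn$ everywhere and at most $1+sk$ for $t>\phi(2^{-k})$. The integral is thus at most $\phi(1)+s\Sigma_n$.

For the lower bound, let $S$ be the grid of step $2^{-n}$ in $[0,1)^s$. If $k\le n$, a ball of radius $t\le\phi(2^{-k-1})$ contains at most a fraction $2^{-sk}$ of $S$. By Jensen's inequality, the integrand averaged over $S$ is then at least $sk$, for any $m$. So $\gamma(S)\ge s\sum_{k=1}^n\phi(2^{-k-1})\ge s\Sigma_n/4$.

By (\ref{eq:fin}) and (\ref{eq:cube}), all admissible functionals on the cube have bounded potentials precisely under the Dini condition
$$\int_0^1\phi(t)\,\frac{dt}t<\infty .$$
They then have continuous potentials as well, since normalized Lebesgue measure on a subcube of side $2^{-j}$ bounds its $\gamma$ by $s\sum_{k\ge j}\phi(2^{-k})$. For $\phi(t)=t$, the worst-case error of (\ref{eq:Gu}) over all questions is of the order of the dimension $s$. For $\phi(t)=1/\log(8/t)$ and fixed $s$, it grows like $\log\log r$.

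The two criteria of Theorem~\ref{th:law} differ in general. Let $\Omega=\{1,2,\dots,\infty\}\times[0,1]$, the first factor being the one-point compactification of the positive integers. Put $a_i=1/\log(i+1)$ and $a_\infty=0$, and let distinct kinds $i,j$ be at distance $\max(a_i,a_j)$. Giving mass $(i+1)^{-2}$ to kind $i$ and the rest to kind $\infty$ shows that $\gamma(\Omega)\le2+\log3$. On the other hand, (\ref{eq:sud}) applied to the kinds $n+1,\dots,2n$ gives $\gamma_x\ge1/2$ at points of kind $\infty$. So every admissible functional has a bounded potential, but some have no continuous one.

\section{Conclusion}\label{s:concl}

On a compact parameter space without isolated points, the chain rule and the continuity postulates S2 and S3 suffice to give an information source a pseudotemperature. The weighted entropy it defines approximates the difficulty of questions with $r$ options, with a worst-case error of exact order $\Gamma_r$. The discrepancy is the expected drop of a bounded function of state, for all such sources, precisely when $\gamma(\Omega)$ is finite. For a given source, it vanishes precisely when independent questions neither help nor hinder each other.

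No attempt was made to optimize the constants. The absence of isolated points is used in an essential way in Lemma~\ref{l:ext}, so functionals defined only on a finite parameter space are not covered. The lower bounds also rely on an unfavorable prior, and the worst-case error for a prescribed prior remains to be determined.

\end{document}
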